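# Resilient Consensus under an Infected Majority: A Sharp Threshold for Endemic Spreading Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient consensus protocols for spreading adversaries rely on the infected agents being a minority. This paper determines how much infection can in fact be tolerated. In our model, infected agents broadcast arbitrary messages and lose their memory. A recovered agent knows that it has recovered and may abstain for a constant number of rounds. The infectious period has mean $\mu$ and a nondecreasing recovery hazard with limit $\gamma_\infty$.

If the long-run force of infection is below $\gamma_\infty$ and the outbreak starts in a random minority, a protocol with polynomial-size messages reaches exact consensus with high probability. It works on every strongly connected $n$-agent network in which each edge has $m\ge C\log n$ parallel two-hop paths, and it maintains consensus for a time exponential in $m$. If agents are infected independently with a long-run force above $\gamma_\infty$, no algorithm on any network can retain one bit beyond $O(\log n)$ rounds. For a mean-field susceptible-infected-susceptible (SIS) environment, the critical reproduction number is thus $1+\mu\gamma_\infty$. For an infection with $\kappa$ identical geometric stages, the critical endemic ratio is $\kappa/(\kappa+1)$. The usual majority bound is the case $\kappa=1$.

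## 1 Introduction

Epidemic control often aims to keep the number of simultaneous infections below what a system can bear. The same concern arises in multi-agent systems exposed to computer viruses or rumors. An infected agent may send false data, and after recovery it cannot trust its own memory. Once every agent has been infected, correct information exists only if it was passed on in time.

Wang, Ishii, Bonnet and Défago [1] formulated resilient consensus in such an environment. In their two-layer model, a susceptible-infected-recovered (SIR) process determines which agents are malicious, and the other agents run a mean subsequence reduced (MSR) algorithm. Policy makers announce contact reductions that keep the infected ratio below one half. For noncomplete graphs, their guarantees need a reproduction number $R_0<2$ and degrees above $n/2$. They identify the loss of safe values from the whole system as the main danger, and leave other epidemic models for future work.

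In this paper, we ask when this loss is unavoidable, whatever algorithm is used. The question is most severe for an endemic infection, which the agents cannot wait out. We find that the answer is not determined by the infected ratio. It depends on whether long healthy periods are more frequent than long infections, and this can be so even when almost all agents are infected at every moment.

*Related works:* MSR algorithms and graph robustness for static adversaries are developed in [3]. Mobile adversaries were studied in [4], [5], with tight bounds for exact agreement in [6] and results for real-valued states in [2], [7]. In [8], every process may be faulty at some time. These works on mobile faults bound the number of simultaneous faults by a minority. The assumption that an agent notices its recovery is due to Garay [5], and a prolonged cured status appears in [2].

Yuan and Ishii [9] relay neighbors' values over two-hop paths and vote on them. We borrow this idea and the form of their graph condition. Their detection scheme tolerates a malicious majority on some graphs, but their normal agents never lose their memory. Random transient faults of small probability are treated in [10], and a temporary dishonest majority in a proof-of-work system in [11]. To our knowledge, no exact threshold was known for a persistent majority of faults that repeatedly erase every agent.

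*Other applications:* Both Byzantine behavior [12] and self-propagating compromise [13] have been studied in networks of language-model agents. In engineered systems, the law of the infectious period is partly a design choice, made through inspections and restarts. Our results identify the feature of that law which matters for consensus.

*Contributions:* We assume a nondecreasing recovery hazard with limit $\gamma_\infty$, and obtain three results.

First, if the long-run force of infection is below $\gamma_\infty$ and the outbreak starts in a random minority, the agents can agree exactly on the median of their initial reports (Theorem 4.1). The network must be strongly connected, with logarithmically many two-hop paths along each edge. Neither graph robustness nor a policy maker is needed. The main idea is a backward recursion. After listening for a constant number of rounds, a recovered agent uses it to reconstruct messages that it never heard.

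Second, above $\gamma_\infty$, homogeneous infection defeats every algorithm on every graph (Theorem 5.1).

Third, these results give the critical reproduction number $1+\mu\gamma_\infty$ for the mean-field SIS environment (Theorem 6.1).

The protocol uses more resources than an MSR algorithm. Agents must notice their recovery, keep a round counter, know their two-hop neighborhood, and send messages of polynomial size. The guarantee is probabilistic and holds over an exponentially long horizon.

*Outline:* Section 2 gives the model and Section 3 the protocol. Sections 4 and 5 prove the positive and negative results. Section 6 derives the critical reproduction number and gives examples. Section 7 concludes.

## 2 Problem Formulation

### 2.1 Preliminaries on Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n\ge2$ nodes without self-loops. An edge $(j,i)$ means that $i$ hears $j$. We write $\mathcal N_i$ for the in-neighbors of $i$, $d_i=|\mathcal N_i|$ for its degree, and $\Delta$ for the diameter. The *witnesses* of an edge $(j,i)$ form the set
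$$\mathcal C_{ji}=\{\ell\in\mathcal N_i:\ j\in\mathcal N_\ell\}.$$

**Definition 2.1** (*Witnessed graphs*). The graph $\mathcal G$ is *$m$-witnessed* if it is strongly connected and $|\mathcal C_{ji}|\ge m$ for every edge $(j,i)$.

A connected undirected graph is $m$-witnessed when every edge lies in at least $m$ triangles. Agents can ignore edges, so an $m$-witnessed spanning subgraph will suffice.

Time is indexed by rounds $k\in\mathbb Z_+$. Intervals of rounds consist of integers.

### 2.2 First Layer with the Spreading Process

An infection lasts a random number $D\in\{1,2,\dots\}$ of rounds. Its *recovery hazard* is
$$\gamma(u)=\Pr(D=u\mid D\ge u),$$
with $\gamma(u)=1$ if $\Pr(D\ge u)=0$. The environment supplies a deterministic *force of infection* $q(k)\ge0$. The following assumption holds throughout.

**Assumption 2.1.** The hazard $\gamma(u)$ is nondecreasing, with limit $\gamma_\infty\in(0,1]$. Moreover, $q(0)<1/2$ and $\bar q=\sup_k q(k)<1$.

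In particular, $\mu=\mathbb E D$ is finite. The assumption covers the constant recovery rate of [1], fixed periods, and the multi-stage periods common in epidemiology [14].

Agent $i$ is *exposed* in round $k$ with probability $q(k)$. To each pair $(i,k)$ we also attach a copy $D_{i,k}$ of $D$. All these variables are independent. The *span* of an exposure of $i$ in round $k$ is $[k,k+D_{i,k}-1]$.

An exposure can take effect only if $k=0$ or the agent is healthy in round $k-1$. An agent is *infected* during the spans of the exposures that take effect, and *healthy* otherwise. Successive infections are therefore separated by at least one healthy round. We consider two kinds of processes.

- In the *homogeneous process*, every exposure that can take effect does so. We denote by $I(k)$ the probability that a given agent is infected in round $k$ in this process.
- In a *dominated process*, an arbitrary rule selects which of these exposures take effect. The rule may express immunity, transmission over a contact network, or choices of the adversary.

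### 2.3 Second Layer of the Multi-agent Network

In each round, every agent broadcasts a message and then receives the messages of its in-neighbors, labeled by sender. Agent $i$ starts with a state $x_i(0)\in\mathbb R$ in its memory.

Infected agents are *malicious* in the sense of [1], [3]. The adversary chooses their messages and overwrites their memory, but all out-neighbors of an agent receive the same message. Only the program and the round counter are incorruptible. The program does not depend on the initial states. In our protocol it contains the agent's identity, its two-hop neighborhood, $n$, and three integer parameters.

In its first healthy round after an infection, an agent knows that it has just recovered. It is told nothing about the health of others.

Fix an integer $W\ge1$. An agent is *regular* in round $k$ if it is healthy throughout $[k-W,k]\cap\mathbb Z_+$. A healthy agent that is not regular is *cured* and need not hold a state. In [1], the cured status lasts one round. Here $W$ will be a constant independent of the network.

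## 3 Resilient Consensus and the Proposed Protocol

### 3.1 Resilient Consensus

Let $\mathcal B$ be the smallest interval containing the initial states of the agents that are healthy in round $0$.

**Definition 3.1** (*Resilient consensus*). An execution reaches resilient consensus on $[0,T]$ with settling time $k^*$ if the following hold.

1. *Safety condition:* In every round $k\le T$ there is a regular agent, and $x_i(k)\in\mathcal B$ for every regular agent $i$.
2. *Consensus condition:* There is $x^*$ such that $x_i(k)=x^*$ whenever $k^*\le k\le T$ and $i$ is regular in round $k$.

### 3.2 Messages, Histories and Tables

The protocol has positive integer parameters $W$, $L$ and $N$. Put
$$M=W+L,\qquad K=2MN,\qquad k_0=nK.$$
*Epoch* $e\ge1$ is the interval $[(e-1)K+1,eK]$. It is divided into $N$ *frames* of $2M$ rounds. The last $M$ rounds of a frame form its *core*, and the last $L$ rounds form its *slot*.

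The message of agent $i$ in round $k$ has parts $y_i^0(k),\dots,y_i^L(k)$. The part $y_i^0(k)=(p_i(k),\lambda_i(k))$ consists of a *payload* and a *log*. The other parts are *echoes*. Their formats are as follows.

- A payload is a real number or a *table*, that is, a set of pairs $(j,z)\in\mathcal V\times\mathbb R$ with at most one pair for each $j$.
- A log lists at most $n(k_0+1)$ payloads, labeled by sender and round.
- The echo $y_i^r(k)$ lists at most $nW$ parts of level $r-1$, labeled in the same way.

A missing or malformed item is read as $\bot$. This symbol can be echoed or logged like any other value.

The *history* of agent $i$ is
$$H_i(k)=\big(p_j(s):\ j\in\mathcal N_i,\ 0\le s\le\min\{k,k_0\}\big).$$
It consists of the payloads actually broadcast, whether or not $i$ was healthy when they were sent.

The history determines a sequence of tables. Let the *initial report* $z_j$ be $p_j(0)$ if this is a real number, and $0$ otherwise. Set
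$$Z_i(1)=\{(j,z_j):j\in\mathcal N_i\}.$$
For an agent $j$, a slot *votes* for a table $Z$ if $p_j(s)=Z$ in all rounds $s$ of the slot. For $e<n$, obtain $Z_i(e+1)$ by merging into $Z_i(e)$, for each $j\in\mathcal N_i$, the table with the most votes in epoch $e$. For $e>n$, put $Z_i(e)=Z_i(n)$. Here and below, ties, empty votes and conflicts are resolved by any fixed rule.

If round $k$ lies in epoch $e$, then $Z_i(e)$ is a function of $H_i(k-1)$.

### 3.3 The Protocol

The protocol uses the following decoding rule. A witness *attests* a value for an item over an interval $J$ if it reports that value for the item in every round of $J$. A witness that omits the item in some round of $J$ attests nothing. The *persistent plurality* is the value attested by the most witnesses.

**Algorithm 3.1.** In round $0$, a healthy agent $i$ broadcasts only $p_i(0)=x_i(0)$. On recovery, an agent erases its memory. While healthy, it stores the messages it has received in the last $W$ rounds. In round $k\ge1$, a healthy agent $i$ forms its message as follows.

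1. (*Echo*) For $r=1,\dots,L$, list in $y_i^r(k)$ all stored parts $y_j^{r-1}(s)$ with $j\in\mathcal N_i$ and $s\in[k-W,k-1]$. A cured agent sends only these echoes. A regular agent continues.

2. (*Rewind*) For $v=1,\dots,L$ in this order, put $s=k-W-v$, and stop if $s<0$. For each $j\in\mathcal N_i$ and $0\le r\le L-v$, estimate $y_j^r(s)$ by the persistent plurality of the echoes $y_\ell^{r+1}$, $\ell\in\mathcal C_{ji}$, over $[s+1,s+W]$. Each echo needed is either stored or was estimated at a smaller $v$.

3. (*Restore*) Put $s=k-1-L$. If $s\ge0$, then for each $j\in\mathcal N_i$ estimate the sequence $(p_j(t))_{0\le t\le\min\{s,k_0\}}$ by the persistent plurality of the logs $\lambda_\ell$, $\ell\in\mathcal C_{ji}$, over $[s+1,s+L]$. These logs, and all payloads of rounds after $s$, are stored or were estimated in Step 2. Assemble an estimate $\widehat H_i$ of $H_i(k-1)$.

4. (*Update*) Set $\lambda_i(k)=\widehat H_i$. Let $p_i(k)$ be the table of the current epoch computed from $\widehat H_i$. Let $x_i(k)$ be the lower median of the values in that table.

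Step 2 is what allows us to reach the exact threshold. To attest a log for $L$ rounds, a recovered witness must stay healthy for $W+L$ rounds, whereas a liar must stay infected for only $L$. This handicap is negligible only when $L$ is much larger than $W$. Yet the listener has itself been healthy for only $W$ rounds. The echoes, which even cured agents can send, extend its view from $W$ rounds to more than $L$.

## 4 Resiliency Results below the Threshold

In this section we assume
$$\limsup_{k\to\infty}q(k)<\gamma_\infty. \tag{1}$$
Fix $\theta$ and $a$ with
$$1-\gamma_\infty<\theta<a<1-\limsup_{k\to\infty}q(k).$$
All constants depend only on the sequence $q$ and the law of $D$.

### 4.1 Long Healthy Periods and Long Infections

For an interval $J\subset\mathbb Z$, let $A_i(J)$ be the event that no span of agent $i$ meets $J$. Let $B_i(J)$ be the event that a single span of $i$ contains $J$. These events refer to all exposures, whether or not they take effect, so they are independent across agents.

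In every dominated process, $A_i(J)$ implies that $i$ is healthy throughout $J\cap\mathbb Z_+$. If $i$ is infected throughout $J$, then $B_i(J)$ holds, because distinct infections are separated by a healthy round.

**Lemma 4.1.** There are $c_1,c_2>0$ such that, for every interval $J$ of $w\ge1$ rounds,
$$\Pr(A_i(J))\ge c_1a^w,\qquad \Pr(B_i(J))\le\sum_{u\ge w}\Pr(D\ge u)\le c_2\theta^w .$$

*Proof:* Put $q(k)=0$ for $k<0$, and write $J=[s,s+w-1]$. We have $1-q(k)\ge a$ for all but finitely many $k$. Hence the probability of no exposure in $J$ is at least $c_0a^w$, where
$$c_0=\prod_{k\ge0}\min\{1,(1-q(k))/a\}>0.$$
The span of an exposure in round $s-u$, $u\ge1$, meets $J$ exactly when its length exceeds $u$. Since $1-\bar q x\ge(1-\bar q)^x$ for $x\in[0,1]$, the probability that there is no such span is at least
$$\prod_{u\ge1}\big(1-\bar q\Pr(D>u)\big)\ge(1-\bar q)^\mu .$$
Independence gives the first bound with $c_1=c_0(1-\bar q)^\mu$.

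A span containing $J$ starts in some round $s-u$ with $u\ge0$ and has length at least $u+w$. The union bound gives the stated sum. Finally, $\Pr(D\ge u)=\prod_{v<u}(1-\gamma(v))=O(\theta^u)$. $\square$

Since $\theta<a$, we can choose first $W$ and then $L$ so that, with $M=W+L$,
$$c_1a^{W+1}>c_2\theta^W,\qquad \alpha:=c_1a^{M}\ge8Mc_2\theta^L. \tag{2}$$

Let $\mathcal V_i(e)$ be the set of nodes having a walk of length between $1$ and $e$ to $i$. Consider the following events, which depend only on the exposures and their spans.

**(E1)** For every edge $(j,i)$ and $s\in[0,T]$, more witnesses $\ell\in\mathcal C_{ji}$ satisfy $A_\ell([s,s+W])$ than satisfy $B_\ell([s+1,s+W])$.

**(E2)** For every edge $(j,i)$ and $s\in[0,T]$, more witnesses $\ell\in\mathcal C_{ji}$ satisfy $A_\ell([s+1-W,s+L])$ than satisfy $B_\ell([s+1,s+L])$.

**(E3)** For every agent $j$ and epoch $e<n$, more frames of the epoch satisfy $A_j(\text{core})$ than satisfy $B_j(\text{slot})$.

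**(E4)** For every $i$ and $e\le n$, fewer than half of the agents in $\mathcal V_i(e)$ are exposed in round $0$.

**Lemma 4.2.** There are $c,C_0>0$ such that, for every $m$-witnessed graph with $m\ge1$ and every $T\ge1$, events (E1)–(E4) all hold with probability at least
$$1-C_0n^2\big(Te^{-cm}+e^{-cN}\big).$$

*Proof:* In each instance of (E1) or (E2), the difference of the two counts is a sum of at least $m$ independent variables with values in $[-1,1]$. By Lemma 4.1 and (2), each has mean at least a constant $\delta>0$. By Hoeffding's inequality, the sum is nonpositive with probability at most $e^{-\delta^2m/2}$. There are at most $2n^2(T+1)$ instances.

Since $|\mathcal V_i(e)|\ge d_i\ge m$, each of the $n^2$ instances of (E4) fails with probability at most $e^{-2(1/2-q(0))^2m}$.

For (E3), fix $j$ and an epoch. A span may cover several frames, so the frames are not independent. Call a frame *quiet* if no span of $j$ that starts within the frame meets its core. Frames are quiet independently, each with probability at least $\alpha$. Let $G$ be the number of quiet frames.

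Call the first $L$ rounds of a frame its *head*. If a frame is quiet but $A_j(\text{core})$ fails, then a span that started before the frame contains its head. Let $Y$ be the total number of heads and slots that are contained in a span of $j$. The difference of the two counts in (E3) is then at least $G-Y$.

Heads and slots are disjoint intervals of length $L$. A span starting in round $t$ contains at most $\lfloor D_{j,t}/L\rfloor$ of them. The spans that start before the epoch together cover an initial segment of it, of some length $Q$. Hence
$$Y\le Q+S,\qquad S=\sum_{t\in\text{epoch}}\lfloor D_{j,t}/L\rfloor .$$
Lemma 4.1 gives $\Pr(Q\ge w)\le c_2\theta^w$. The sum $S$ has $2MN$ independent, identically distributed terms with a finite exponential moment. By (2), each has mean
$$\sum_{v\ge1}\Pr(D\ge vL)\le c_2\theta^L\le\frac{\alpha}{8M}.$$
Thus $\mathbb ES\le\alpha N/4$. By the tail bound for $Q$ and Chernoff bounds for $G$ and $S$, the inequalities
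$$G>\tfrac34\alpha N,\qquad S<\tfrac12\alpha N,\qquad Q<\tfrac14\alpha N$$
all hold except with probability $O(e^{-cN})$. Together they imply $G>Y$. A union bound over agents and epochs completes the proof. $\square$

### 4.2 Recovery of the History

The next lemma shows that a regular agent knows its history as if it had never been infected.

**Lemma 4.3.** Suppose that (E1) and (E2) hold. If $i$ is regular in a round $k\in[1,T]$ of epoch $e$, then
$$\lambda_i(k)=H_i(k-1),\qquad p_i(k)=Z_i(e).$$

*Proof:* We first show by induction on $v$ that all estimates in Step 2 are correct. Let $s=k-W-v\ge0$ and $r\le L-v$. The estimate of $y_j^r(s)$ uses parts of level $r+1\le L-(v-1)$, sent by in-neighbors of $i$ in rounds between $s+1$ and $k-1$. These are stored or, by induction, correctly estimated. Agent $i$ therefore evaluates the persistent plurality on the echoes that were actually sent.

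Every healthy witness heard the same part $y_j^r(s)$, even if $j$ was infected. A witness satisfying $A_\ell([s,s+W])$ reports it throughout $[s+1,s+W]$, and so attests the true value. A healthy agent echoes only what it has received since its last recovery, so it never reports a false value. A witness attesting a false value must therefore be infected throughout $[s+1,s+W]$, which implies $B_\ell([s+1,s+W])$. By (E1), the true value has more attestations than all false values together.

We now prove the lemma by induction on $k$. By the first part, $i$ knows $y_j^0(t)$ for all $j\in\mathcal N_i$ and $t\in[k-L,k-1]\cap\mathbb Z_+$. Put $s=k-1-L$. If $s<0$, this already gives $H_i(k-1)$.

Suppose that $s\ge0$, and consider a witness $\ell\in\mathcal C_{ji}$ in a round $t\in[s+1,s+L]$. Note that $1\le t<k$. If $\ell$ is cured, it sends no log. If it is regular, then by induction its log is $H_\ell(t-1)$, which contains the true payloads of $j$ up to round $\min\{s,k_0\}$.

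A witness satisfying $A_\ell([s+1-W,s+L])$ is regular in all these rounds and attests the true sequence. A witness attesting a false sequence satisfies $B_\ell([s+1,s+L])$. By (E2), Step 3 returns the true sequence. Hence $\widehat H_i=H_i(k-1)$, and Step 4 gives both identities. $\square$

### 4.3 Consensus under the Proposed Protocol

**Theorem 4.1.** Suppose that Assumption 2.1 and (1) hold. There are constants $W$, $L$ and $C$, depending only on $q$ and the law of $D$, with the following property. Let $T\ge1$ and $\varepsilon\in(0,1)$. Let $\mathcal G$ be $m$-witnessed with
$$m\ge C\ln(nT/\varepsilon),$$
and run Algorithm 3.1 with $N=\lceil C\ln(n/\varepsilon)\rceil$.

With probability at least $1-\varepsilon$, for all initial states, dominated processes and behaviors of the infected agents, the system reaches resilient consensus on $[0,T]$ with settling time
$$k^*=\Delta K+1=O\big(\Delta\ln(n/\varepsilon)\big).$$
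The consensus value is the lower median of $z_1,\dots,z_n$, where $z_j=x_j(0)$ for every agent healthy in round $0$. Each message contains $O((nW)^Ln^3K)$ numbers, independently of $T$.

*Proof:* Choose $W$ and $L$ as in (2). For large $C$, Lemma 4.2 shows that (E1)–(E4) hold with probability at least $1-\varepsilon$. Assume that they do. Applying (E1) with $s=\max\{k-W,0\}$ gives a regular agent in every round $k\le T$.

We claim that, for each epoch $e\le n$ that begins by round $T$,
$$Z_i(e)=\{(j,z_j):j\in\mathcal V_i(e)\}\quad\text{for all }i. \tag{3}$$
For $e=1$, this is the definition. Suppose that it holds for some $e<n$ and that epoch $e+1$ begins by round $T$. By Lemma 4.3, during epoch $e$ agent $j$ sends the payload $Z_j(e)$ whenever it is regular. It sends no payload when it is cured.

If a frame satisfies $A_j(\text{core})$, then $j$ is regular throughout the slot, which votes for $Z_j(e)$. A slot voting for any other table satisfies $B_j(\text{slot})$. By (E3), the table $Z_j(e)$ wins. Hence
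$$Z_i(e+1)=Z_i(e)\cup\bigcup_{j\in\mathcal N_i}Z_j(e),$$
which proves (3) for $e+1$.

By (3) and (E4), more than half of the values in each of these tables lie in $\mathcal B$, and so does their lower median. With Lemma 4.3, this gives safety for $1\le k\le T$. Safety in round $0$ is immediate.

Strong connectivity gives $\mathcal V_i(\Delta+1)=\mathcal V$, and $\Delta+1\le n$. From round $\Delta K+1$ on, all regular agents therefore hold the same complete table and the same median. The message size follows from the formats in Section 3.2. $\square$

On the event in the theorem, the consensus value is determined by the messages of round $0$. Later infections have no influence on it, however many there are.

## 5 Impossibility Results for General Algorithms

In this section, an algorithm may be randomized and use unlimited memory and messages. It may know the whole graph, the sequence $q$ and the law of $D$. The adversary is *causal*: it sees the past and present of the execution, but not the future.

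### 5.1 Loss of Information above the Threshold

The *healthy configuration* in round $k$ consists of the set of healthy agents, the rounds of their last recoveries, and their memories, including their states.

**Theorem 5.1.** Consider the homogeneous process under Assumption 2.1, with
$$\liminf_{k\to\infty}q(k)>\gamma_\infty .$$
There are $C>0$ and $\rho\in(0,1)$, depending only on $q$ and the law of $D$, such that the following holds for every graph and algorithm. There are causal adversaries for the initial conditions "all states $0$" and "all states $1$" under which, for every $k$, the two laws of the healthy configuration in round $k$ are within total variation distance $Cn\rho^k$.

Consequently, for every $W$ and $T$, under one of these initial conditions the safety condition on $[0,T]$ holds with probability at most $(1+Cn\rho^T)/2$.

*Proof:* We use an indistinguishability argument in the tradition of [15], [6]. Its additional ingredient is a coupling that gives both executions the correct epidemic law. Choose $\eta>0$ and $k_1$ such that $q(k)\ge\gamma_\infty+\eta$ for $k\ge k_1$. In particular, $\gamma_\infty<1$.

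*Starting round.* If $k\ge k_1$ and $I(k)\le1/2$, then
$$I(k+1)\ge(\gamma_\infty+\eta)(1-I(k))+(1-\gamma_\infty)I(k)\ge I(k)+\eta/2.$$
So there is a round $s\ge k_1$ with $I(s)>1/2$.

*Coupling of the epidemics.* Give an agent health state $0$ when it is healthy, and $u\ge1$ in the $u$th round of an infection. This is a Markov chain. Its step into round $k$ can be generated from a uniform variable $U(k)\in[0,1]$ as follows:

- state $0$ moves to $1$ if $U(k)\le q(k)$, and otherwise stays at $0$;
- state $u\ge1$ moves to $0$ if $U(k)\le\gamma(u)$, and otherwise moves to $u+1$.

For each agent independently, we construct two copies of the chain, one for each execution. Since $I(s)>1/2$, their states in round $s$ can be coupled so that they are never both $0$. Draw the past of each copy from its conditional law given its state in round $s$. After round $s$, drive both copies by the same fresh variables $U(k)$. Each execution then has exactly the homogeneous law.

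After round $s$, a pair with exactly one healthy copy cannot move to $(0,0)$. That would require $q(k)<U(k)\le\gamma(u)$, whereas $\gamma(u)\le\gamma_\infty<q(k)$. This gives the following property.

(P) An agent that is healthy in both executions in a round $k\ge s$ last recovered in the same round in both, and that round is later than $s$.

*The adversaries.* Both adversaries leave an empty memory in every recovering agent. Before round $s$, infected agents send empty messages. From round $s$ on, an agent infected in only one execution sends the message that it sends in the other, where it is healthy. An agent infected in both sends an empty message. The two executions use the same random coins for the algorithm, fresh in each round.

All messages from round $s$ on are then the same in both executions. This is immediate for an agent infected in at least one of them. An agent healthy in both has, by (P), restarted from an empty memory in the same round after $s$. By induction on the round, it has since received the same messages. It therefore has the same memory and sends the same message.

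Each adversary can be implemented causally. In round $s$, it samples the health history of the other execution conditionally on the health states it sees, and simulates that execution up to the present. In each later round, it samples $U(k)$ conditionally on the transition it has just observed, and advances the simulation.

*Coalescence.* Fix $u_0$ with $\gamma(u_0)>0$. Suppose that, in a block of $u_0+1$ rounds after $s$, an agent's uniform variables satisfy the following:

- the first lies in $(\gamma_\infty,\gamma_\infty+\eta]$;
- the next $u_0-1$ exceed $\gamma_\infty$;
- the last is at most $\gamma(u_0)$.

Then both copies are infected after the first step, both reach a state of at least $u_0$, and both recover at the last step. They remain equal afterwards. These block events are independent, and each has probability
$$\pi=\eta(1-\gamma_\infty)^{u_0-1}\gamma(u_0)>0 .$$
Hence, for $k\ge s$, all agents have equal health states in round $k$ except with probability at most $n(1-\pi)^{\lfloor(k-s)/(u_0+1)\rfloor}$. When they do, the healthy configurations coincide, by (P) and the equality of memories. This proves the total variation bound, after enlarging $C$ to cover $k<s$.

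Finally, for $v\in\{0,1\}$, let $F_v$ be the event that in round $T$ some agent is regular and all regular agents have state $v$. These events are disjoint and are determined by the healthy configuration. Writing $\Pr_v$ for the law under initial condition $v$, we get
$$\Pr\nolimits_0(F_0)+\Pr\nolimits_1(F_1)\le1+Cn\rho^T.$$
Safety under initial condition $v$ implies $F_v$, which finishes the proof. $\square$

### 5.2 Discussion of the Assumptions

The logarithmic dependence of the degree on the horizon cannot be improved in general.

**Proposition 5.1.** Consider the homogeneous process under Assumption 2.1, with $\gamma_\infty<1$ and $\liminf_k q(k)>0$, and fix $W$. There is $c>0$ such that the following holds. If some agent $i$ has $d_i\le c\ln T$, then every algorithm violates safety on $[0,T]$ with probability at least $1/2-o(1)$ as $T\to\infty$, for some initial condition and causal adversary.

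*Proof:* Beyond a fixed round, divide time into blocks of $u_0+W+1$ rounds, where $\gamma(u_0)>0$. Call a block *isolating* if all in-neighbors of $i$ are infected throughout it, while $i$ is infected in its first $u_0$ rounds and healthy in the rest.

Given any past, an agent is infected in the next round with probability at least $\min\{q(k),1-\gamma_\infty\}$. After $u_0$ infected rounds, it recovers with probability at least $\gamma(u_0)$. A healthy agent stays healthy with probability at least $1-\bar q$. Thus each block is isolating with conditional probability at least $c_3^{d_i+1}$, for a constant $c_3\in(0,1)$. If $c\ln(1/c_3)<1$, an isolating block occurs by round $T$ with probability $1-o(1)$.

Let infected agents send empty messages and recover with empty memory. Run the all-$0$ and all-$1$ executions with the same epidemic and coins. At the end of an isolating block, $i$ is regular and has the same state in both. So at least one execution is unsafe. $\square$

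Awareness of recovery is also needed to pass the majority bound. Suppose that agents lack it and that $I(s)>1/2$ in some round $s$. Couple the health states in that round as in Theorem 5.1. Give each infected agent its memory from the other execution, or an empty memory if it is infected in both. From then on, let the infected agents follow the algorithm. All memories in the two executions agree forever, so no trace of the initial condition remains.

## 6 The Critical Reproduction Number and Examples

### 6.1 The SIS Environment

As in [1], we now let the force of infection be proportional to the infected ratio in the environment. For a transmission parameter $\beta\in(0,1)$ per round, set
$$q(0)=I(0)\in(0,1/2),\qquad q(k+1)=\beta I(k),\qquad R_0=\beta\mu . \tag{4}$$
With a constant hazard $\gamma$, this is the usual discrete-time SIS model,
$$I(k+1)=I(k)+\beta I(k)(1-I(k))-\gamma I(k).$$

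The next lemma is a discrete counterpart of classical convergence results for Volterra equations [16]. We include a proof for completeness.

**Lemma 6.1.** Under (4), $I(k)\to\max\{0,1-1/R_0\}$.

*Proof:* Put $g(x)=\beta x(1-x)$ and $f_u=\Pr(D=u)$. Let $\nu(k)$ be the probability that an infection of a given agent starts in round $k$, with $\nu(k)=0$ for $k<0$. Then, for $k\ge0$,
$$\nu(k+1)=g(I(k)),\qquad I(k)=\sum_{u\ge0}\Pr(D>u)\,\nu(k-u). \tag{5}$$
The increment $\xi_k=I(k+1)-I(k)$ therefore equals $\sum_uf_u\big(\nu(k+1)-\nu(k+1-u)\big)$. The identity $2x(x-y)=x^2-y^2+(x-y)^2$ and Jensen's inequality give
$$2\nu(k+1)\xi_k\ge\sum_uf_u\big(\nu(k+1)^2-\nu(k+1-u)^2\big)+\xi_k^2 .$$
Let $\Gamma(x)=\int_0^xg$. Since $g'\ge-\beta$ on $[0,1]$,
$$2\Gamma(I(k+1))-2\Gamma(I(k))\ge2\nu(k+1)\xi_k-\beta\xi_k^2 .$$
Combine these inequalities and sum over $0\le k<t$. For each $u$, the differences of squares sum to at least $-\nu(0)^2$. Hence $(1-\beta)\sum_k\xi_k^2\le2\Gamma(1)+1$, and $\xi_k\to0$.

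Dominated convergence in (5) now gives $I(k)-\mu g(I(k))\to0$. The only possible limit points are $0$ and, if $R_0>1$, the point $1-1/R_0$. Since the increments vanish, $I(k)$ converges to one of them.

It remains to exclude the limit $0$ when $R_0>1$. We have $I(k)<1$, because an agent may escape all exposures up to round $k$. Hence $I(k+1)\ge g(I(k))>0$ by induction. Choose $u_1$ and $\eta>0$ with $\beta(1-\eta)\sum_{0\le u<u_1}\Pr(D>u)\ge1$. If $I(k)\to0$, then for all large $k$, (5) yields
$$I(k+1)\ge\min_{0\le u<u_1}I(k-u).$$
This bounds $I(k)$ away from zero, a contradiction. $\square$

**Theorem 6.1.** Consider the homogeneous process in the SIS environment (4), with a nondecreasing recovery hazard. Put
$$R^*=1+\mu\gamma_\infty .$$

1. If $R_0<R^*$, the conclusion of Theorem 4.1 holds. In particular, resilient consensus on $[0,T]$ is reached with probability at least $1-\varepsilon$ on every $m$-witnessed graph with $m\ge C\ln(nT/\varepsilon)$.
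2. If $R_0>R^*$, the conclusion of Theorem 5.1 holds for every graph and every algorithm.

*Proof:* By Lemma 6.1, $q(k)\to\max\{0,R_0-1\}/\mu$. This limit is below $\gamma_\infty$ in the first case and above it in the second. $\square$

The critical endemic ratio is therefore $\mu\gamma_\infty/(1+\mu\gamma_\infty)$. A static policy in the sense of [1] replaces $\beta$ by $b\beta$. On the graphs in part 1, it suffices that $bR_0<R^*$, while $bR_0>R^*$ fails on every graph.

### 6.2 Examples of Spreading Processes

*Staged infections.* Let $D$ be a sum of $\kappa$ independent geometric periods, each ending with probability $\kappa/\mu<1$ per round. For $u\ge\kappa$, the ratio
$$\frac{f_{u+1}}{f_u}=\Big(1-\frac\kappa\mu\Big)\frac{u}{u-\kappa+1}$$
is nonincreasing, with limit $1-\kappa/\mu$. Since $1/\gamma(u)=\sum_{v\ge0}f_{u+v}/f_u$, the hazard is nondecreasing and $\gamma_\infty=\kappa/\mu$. Thus $R^*=\kappa+1$.

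For instance, take $\beta=0.004$ and $\mu=1000$, the per-round values of the first numerical illustration in [1]. Then $R_0=4$, and the endemic ratio is $75\%$ for every $\kappa$. Resilient consensus is impossible for $\kappa\le2$, and is achieved on the graphs of Theorem 4.1 for $\kappa\ge4$.

*Fixed periods.* If every infection lasts exactly $\mu$ rounds, then $\gamma_\infty=1$, and Theorem 4.1 applies for every $\beta<1$.

*Contact networks.* Let agents be infected independently in round $0$ with probability below $1/2$. Afterwards, let a healthy agent be infected with probability $\beta$ times the infected fraction of its contacts, on any contact network, fixed or time varying. This is a dominated process with $q(k)=\beta$ for $k\ge1$. Theorem 4.1 applies whenever $\beta\mu<R^*-1$.

*SIR environments.* In the SIR model of [1], the force of infection tends to zero, and immunity only cancels exposures. If Assumption 2.1 holds, Theorem 4.1 applies without contact reduction, whatever the height of the peak.

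### 6.3 Examples of Networks

The complete graph is $(n-2)$-witnessed. An undirected graph with minimum degree above $n/2+2F$, as required in [1] for pruning number $F$, is $4F$-witnessed. A chain of cliques of size $m+2$, with consecutive cliques sharing one node, is $m$-witnessed although it has cut vertices.

The simulations in [1] use random geometric graphs. Place $n$ nodes uniformly in the unit square, with communication radius $r\le1$. For two adjacent nodes, consider the disc of radius $r/2$ about their midpoint. Every other node in this disc is a witness, and at least a quarter of the disc lies in the square. The number of witnesses thus dominates a binomial variable with parameters $n-2$ and $\pi r^2/16$.

Suppose that $nr^2$ is at least a large constant times $\ln n$. By Chernoff and union bounds, with high probability every edge has at least $nr^2/20$ witnesses. With high probability the graph is also connected, since every cell of a grid with spacing $1/\lceil3/r\rceil$ is occupied. Hence logarithmic average degree suffices for any fixed polynomial horizon.

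## 7 Conclusion

For infections with a nondecreasing recovery hazard and agents that notice their recovery, we have located the limit of resilient consensus. It is the point where the force of infection equals the limiting hazard $\gamma_\infty$. Below it, networks with logarithmically many witnesses per edge can reach and maintain exact consensus, even while most agents are malicious. Above it, homogeneous infection erases the initial values under every algorithm.

Our results leave open the critical case, the exact threshold for nonmonotone hazards, and graphs without two-hop witnesses. The constants, including the exponent in the message size, can be very large near the threshold or at high infected ratios. It would be valuable to know whether short messages can attain the same threshold.
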